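# Distributed adaptive eigenvector estimation in tree networks: slow convergence and the role of the updating order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the local convergence speed of the distributed adaptive covariance matrix eigenvector estimation (DACMEE) algorithm of Bertrand and Moonen, for one eigenvector and exact signal statistics. For a single source in white noise, a fully-connected network finds the eigenvector in one sweep over its $K$ nodes. We show that on every tree of diameter $D$, the worst choice of source gains and round-robin order gives a time constant of $\Theta(D)$ sweeps. On a line with equal gains, a bad order still gives $\Omega(K/\log^3K)$ sweeps. If the updating node gives up degrees of freedom by adding all the signals it receives, the time constant in this scenario is at most 20 sweeps. For general covariance matrices with a fixed relative eigengap, and under the usual rank condition, we prove a bound of $O(D\log^2K)$ sweeps for every order. A depth-first order reduces this to $O(\log^5K)$ sweeps on every tree.**

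***Index Terms*—Wireless sensor networks, distributed principal component analysis, convergence rate, lower bounds**

## I. Introduction

### A. Context and contribution

The DACMEE algorithm [1] computes principal eigenvectors of a network-wide covariance matrix from fused sensor signals. The $K$ nodes update in a round-robin order, and we call one round a *sweep*. In a tree network, the updating node optimizes its own filter coefficients together with one scaling factor for each branch attached to it.

The analysis in [1] does not give a convergence rate, but two observations on speed are made there. First, trees were hardly slower than fully-connected networks in simulations, although the authors caution against generalizing this [1, Sec. V-B]. Second, summing the received signals is expected to slow the algorithm down, because it removes degrees of freedom [1, Remark IV].

We determine how far these observations extend to a guarantee. We consider one eigenvector, exact statistics and initializations near the solution, under the rank condition of [1]. Speed is measured by a time constant $\tau$, which is, up to one sweep, the asymptotic number of sweeps that reduces the error by a factor $\mathrm e$.

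1. For one source in white noise, the worst case of $\tau$ over gains and orders lies between $(D-4)/48$ and $9D+29$ on every tree of diameter $D$. On a line this amounts to $\Theta(K^2)$ iterations.
2. Unequal gains are not the cause. On a line with equal gains, with $K$ a multiple of four, an explicit order gives $\tau=\Omega(K/\log^3K)$.
3. In the same scenarios, summing the received signals gives $\tau\le20$. The extra degrees of freedom of a tree can therefore cost a factor of order $D$.
4. For any covariance matrix with relative eigengap $\gamma$, every order gives $\tau=O(\gamma^{-2}D\log^2K)$. A depth-first order, which depends only on the tree, gives $\tau=O(\gamma^{-4}\log^5K)$.

### B. Relation to prior work

DACMEE is a special case of the distributed adaptive signal fusion (DASF) framework [2]. Convergence of DASF is proved in [3], and [4] adds a rate guarantee for inexact local solvers. The principle that more degrees of freedom give faster convergence motivates both the pruning rule of [2] and the TI-DANSE$^+$ algorithm [5], which keeps the branch sums separate. We are not aware of earlier bounds that quantify the effect of the tree and of the order in these algorithms.

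After linearization, a sweep is a product of orthogonal projections. For the Gauss–Seidel method, Oswald [6] proved a bound of $O(\log^2K)$ sweeps at a fixed condition number. The slow examples of Sun and Ye [7] have condition numbers that grow with $K$. Our examples have condition number one, and their slowness comes from the branch scalings.

It is known that many nearly parallel projections can turn a vector with little loss. This is the quantum Zeno effect; see also [8], and the comparison of cyclic and random orders in [9]. In DACMEE the subspaces are dictated by the tree, and each update erases the whole error at the updating node. The difficulty is to construct an error that evades all $K$ erasures and returns to where it started.

Our upper bounds use one direction of the Xu–Zikatanov identity [10], the Rademacher–Menshov dyadic argument, and the heavy-path decomposition [11]. Those for summed and fully-connected networks are adaptations of [6], included for comparison. Inequality (8) is a variant of the quantum union bound [12] with a moving reference vector.

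### C. Paper outline

Section II defines the algorithm and its time constant. Section III presents the lower bounds and Section IV the upper bounds. Section V concludes, and the longer proofs are collected in the Appendix.

## II. Preliminaries

### A. Problem statement

There are $K\ge2$ nodes. Node $k$ has $M_k\ge1$ sensors, and $M=\sum_kM_k$. The covariance matrix $R$, real or complex, has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_M$ and unit principal eigenvector $a$. Its relative eigengap is
$$\gamma=\frac{\lambda_1-\lambda_2}{\lambda_1-\lambda_M}\in(0,1].$$

We write $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\Pi[S]$ for the Euclidean projector onto $S$. For a set of nodes $B$, the vector $v_B$ equals $v$ on the sensors of $B$ and is zero elsewhere. The *weight* of $B$ is $w(B)=\|a_B\|^2$. We abbreviate $a_{\{k\}}$ to $a_k$, and call $\|a_k\|$ the *gain* of node $k$.

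An updating node $q$ receives one fused signal for each set in a partition $\mathcal B_q$ of the other nodes. There are three versions in [1]:

- *Tree:* the sets are the branches left when $q$ is removed from the tree [1, Table II].
- *Fully-connected:* the sets are singletons [1, Table I].
- *Summed:* there is a single set [1, Remark IV]. This version can also run on a tree, since $q$ only has to add the signals it receives.

An update replaces the estimate $x$ by a maximizer of $v^*Rv/v^*v$ over
$$S_q(x)=\{v:v=v_{\{q\}}\}+\operatorname{span}\{x_B:B\in\mathcal B_q\}.$$
The scaling of $x$ is irrelevant. An *order* lists each node once and is repeated in every sweep. In [1] it is given by the node labels, which need not be related to the tree.

We assume throughout that
$$w(B)>0\qquad\text{for all }q\text{ and all }B\in\mathcal B_q. \tag{1}$$
This is the rank condition of [1, Remark V] at the solution. In the tree version it only requires the leaves to have nonzero gain.

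### B. The local convergence factor

Let $E=a^\perp$ and $H=(\lambda_1I-R)/(\lambda_1-\lambda_M)$. Then $Ha=0$, and $\gamma I\preceq H\preceq I$ on $E$. We equip $E$ with the inner product $\langle u,v\rangle_H=u^*Hv$. Let $P_q$ be the $H$-orthogonal projector of $E$ onto
$$V_q=S_q(a)\cap E=\Pi[E]\,S_q(a).$$
For the order $q_1,\dots,q_K$, define
$$T=(I-P_{q_K})\cdots(I-P_{q_1}),\qquad \tau=\frac1{1-\rho},$$
where $\rho$ is the spectral radius of $T$. The spaces $V_q$ span $E$, so $\rho<1$. Note that $\tau-1\le1/\ln(1/\rho)\le\tau$.

**Theorem II.1.** *Scale the estimate as $x=a+e$ with $e\in E$. An update at $q$ maps $e$ to $(I-P_q)e+O(\|e\|^2)$. If the initial error is small enough, the error $e^{(k)}$ after $k$ sweeps satisfies $\limsup_k\|e^{(k)}\|^{1/k}\le\rho$. For every $r<\rho$, this upper limit is at least $r$ for almost every initial error in some neighborhood of zero.*

*Proof:* See Appendix VI-A. ∎

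### C. Cut vectors and the single-source scenario

Let $C=E\cap\operatorname{span}\{a_1,\dots,a_K\}$, and let $F_k$ consist of the vectors of $E$ supported on node $k$. We have the orthogonal decompositions
$$E=C\oplus F_1\oplus\dots\oplus F_K,\qquad V_q=(V_q\cap C)\oplus F_q.$$
For a set $B$ with $0<w(B)<1$, define
$$z(B)=\frac{w(B)}{1-w(B)},\qquad m(B)=\frac{a_B-w(B)a}{1-w(B)},\qquad \phi(B)=\frac{m(B)}{\sqrt{z(B)}}.$$
Expanding the inner product gives
$$m(B)^*m(B')=z(B)\qquad\text{if }B\subseteq B'. \tag{2}$$
Hence $\phi(B)$ is a unit vector in $C$, and $m$ has orthogonal increments along any increasing family of sets.

The *single-source scenario* is $R=\sigma^2I+\beta aa^*$ with $\beta>0$, which is the case $\gamma=1$. An update then returns a multiple of $\Pi[S_q(x)]a$, whatever the signal-to-noise ratio. Since $H=I$ on $E$, all projectors are Euclidean. A sweep annihilates every $F_k$ and leaves $C$ invariant, so it suffices to study $T$ on $C$.

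Write $e\in C$ as $\sum_k\xi_ka_k$. In a tree, $I-P_q$ acts by the following rule:

> Set $\xi_q$ to zero, and subtract from $\xi$ its mean on each branch at $q$, computed with the weights $\|a_k\|^2$.

## III. Lower bounds in networks with a tree topology

### A. An exactly solvable line network

Call a node *silent* if its gain is zero, so that it observes only noise. Consider a line of $K=6n$ nodes. Starting from the outer end, its left half is
$$\alpha_1,s_1,s_1',\ \alpha_2,s_2,s_2',\ \dots,\ \alpha_n,s_n,s_n'.$$
Choose $0=z_0<z_1<\dots<z_n=1$. The nodes $s_j,s_j'$ are silent, and $\alpha_j$ has weight
$$\frac{z_j}{1+z_j}-\frac{z_{j-1}}{1+z_{j-1}}.$$
The right half is the mirror image, and its nodes are marked with a bar. The order is
$$\begin{aligned}
&s_1,\dots,s_n,\quad \bar\alpha_n,\dots,\bar\alpha_1,\quad s_n',\dots,s_1',\\
&\bar s_1,\dots,\bar s_n,\quad \alpha_n,\dots,\alpha_1,\quad \bar s_n',\dots,\bar s_1'.
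\end{aligned}\tag{3}$$

The slow error is a scaling mismatch between the two halves. The nodes $s_j$ move it into the left half in small steps. The nodes $\bar\alpha_j$ then find nothing to correct, after which the nodes $s_j'$ move the error back.

**Theorem III.1.** *In this single-source scenario, the tree version with order (3) has*
$$\rho=\Big(1-\sum_{j=1}^n\frac{(z_j-z_{j-1})^2}{z_j}\Big)^2. \tag{4}$$
*For $z_j=j^2/n^2$, this gives $\tau>n/8=K/48$.*

*Proof:* We work in $C$. Let $B_j$ consist of $\alpha_j$ and all nodes to its left, so that $z(B_j)=z_j$. Put $m_j=m(B_j)$, $m_0=0$, $\phi_j=\phi(B_j)$ and $\phi=\phi_n=m_n$. The updates $s_1,\dots,s_n$ apply
$$A=(I-\phi_n\phi_n^*)\cdots(I-\phi_1\phi_1^*),$$
and the updates $s_n',\dots,s_1'$ apply $A^*$.

Let $L$ be the projector that replaces $\xi$ on the right half by its weighted mean there, and let $\bar L$ be its mirror image. Then $L\bar L=\bar LL=\phi\phi^*$. Since $L\phi_j=\phi_j$ for all $j$, the operators $L$ and $A$ commute.

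After $A$, both halves have mean zero. By the rule of Section II-C, the updates $\bar\alpha_n,\dots,\bar\alpha_1$ then erase the right half node by node and leave the left half unchanged. Thus they act as $L$. The first half of the sweep is therefore $A^*LA=LGL$, with $G=A^*A$. The second half is its mirror image $\bar L\bar G\bar L$. Hence
$$T=(\bar G\phi)(G\phi)^*.$$
This operator has rank at most one. Since $G\phi=LG\phi$ and $\bar G\phi=\bar L\bar G\phi$, its trace is $(\phi^*G\phi)(\phi^*\bar G\phi)=\|A\phi\|^4$.

To compute this norm, let $y_0=\phi$ and $y_j=(I-\phi_j\phi_j^*)y_{j-1}$. We have $y_{j-1}\perp m_{j-1}$ and $y_{j-1}-\phi\in\operatorname{span}\{m_1,\dots,m_{j-1}\}$. By (2),
$$m_j^*y_{j-1}=(m_j-m_{j-1})^*y_{j-1}=(m_j-m_{j-1})^*m_n=z_j-z_{j-1}.$$
Step $j$ therefore reduces the squared norm by $(z_j-z_{j-1})^2/z_j$, which proves (4). For $z_j=j^2/n^2$, each of these terms is less than $4/n^2$, so $\rho>1-8/n$. ∎

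TABLE I. VALUES OF (4) FOR $z_j=j^2/n^2$.

| $K$ | 60 | 300 | 600 | 3000 |
|---|---|---|---|---|
| $\rho$ | 0.492 | 0.858 | 0.925 | 0.984 |
| Sweeps per tenfold error reduction | 3.2 | 15 | 30 | 145 |

### B. Arbitrary trees

**Theorem III.2.** *For every tree of diameter $D\ge5$ and all sensor counts $M_k$, there are an order and a single-source scenario, with all gains nonzero, for which the tree version has*
$$\tau>\frac{D-4}{48}.$$
*With the same order, this inequality holds for all covariance matrices in a neighborhood of that scenario.*

*Proof:* Put $n=\lfloor(D+1)/6\rfloor\ge(D-4)/6$. Place the example of Theorem III.1 on a path $\mathcal P$ of $6n$ nodes, and let $a^0$ be its eigenvector, extended by zeros. Insert the other nodes anywhere in the order (3). Take $a$ proportional to $a^0+\epsilon b$, where $b$ is nonzero at exactly those nodes where $a^0$ vanishes.

The number $\rho$ is the spectral radius of the ordered product of the matrices $I-\Pi[S_q(a)]$. Each $\Pi[S_q(a)]$ is a fixed coordinate projector plus $\sum_{B\in\mathcal B_q}a_Ba_B^*/w(B)$.

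If a branch $B$ meets $\mathcal P$, it contains an end of $\mathcal P$. Its term therefore tends to the projector onto $a_B^0\ne0$ as $\epsilon\to0$. If $B$ misses $\mathcal P$, its term is independent of $\epsilon$ and is supported outside $\mathcal P$. The limit of the product is thus block diagonal with respect to $\mathcal P$ and its complement.

On the block of $\mathcal P$, the nodes of $\mathcal P$ act as in Theorem III.1. Every other node has a branch containing all of $\mathcal P$ and contributes the factor $I-a^0a^{0*}$, which does not change the product. Continuity of the spectral radius gives $\tau>n/8$ for small $\epsilon>0$. The last claim follows because, under (1) and $\lambda_1>\lambda_2$, the projectors depend continuously on $R$. ∎

### C. Equal gains

In the previous examples, the error is moved by nodes of negligible gain. When all gains are equal, those nodes erase a part of the error themselves. We compensate for this by shaping the error so that it nearly vanishes at every node when that node updates.

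**Theorem III.3.** *There is an absolute constant $c>0$ with the following property. Let $K$ be a multiple of four, and consider the single-source scenario on a line with $\|a_k\|^2=1/K$ for all $k$. There is an order, made of four monotone passes along the line, for which the tree version has*
$$\tau\ge\frac{cK}{\log^3K}.$$

*Proof:* See Appendix VI-B. ∎

**Remark I) Several eigenvectors:** Give each node $Q$ groups of sensors, and let the groups carry uncorrelated copies of one of the examples, with a common noise level and distinct source powers. If column $j$ of the initial estimate is supported on group $j$, the local eigenvalue problems split over the groups. Near the solution, each column then follows the recursion studied above. Equally slow trajectories therefore exist for every $Q$.

**Remark II) Other spatial filters:** In the single-source scenario, the compression of $R$ to a subspace $S$ has $\Pi[S]a$ as an eigenvector. The Wiener filter within $S$, for any nonzero multiple of the source signal, is therefore proportional to $\Pi[S]a$. On a tree, the filter direction in DASF for this Wiener problem [2] follows the same recursion as DACMEE. So does the direction of the stacked fusion vector in single-channel TI-DANSE$^+$ [5], provided that every node has a nonzero target signal. The single-source bounds of Theorems III.2 and III.3 apply to both algorithms.

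## IV. Upper bounds

In this section $R$ is arbitrary, subject to $\lambda_1>\lambda_2$ and (1). We write $\ell=1+\lfloor\log_2K\rfloor$.

### A. Arbitrary orders

**Theorem IV.1.** *The following bounds hold for every order.*

| *Version* | *General $\gamma$* | *Single-source scenario* |
|---|---|---|
| *Tree of diameter $D$* | $\tau\le2+3(D+3)\ell^2/\gamma^2$ | $\tau\le9D+29$ |
| *Summed* | $\tau\le2+6\ell^2/\gamma^2$ | $\tau\le20$ |
| *Fully-connected* | $\tau\le2+2\ell^2/\gamma^2$ | $\rho=0$ |

*Proof:* See Appendix VI-D. ∎

Theorem III.2 is thus sharp up to an absolute constant in the single-source scenario, on every tree. Among covariance matrices whose relative eigengap is at least a fixed constant, it is sharp up to a factor $O(\log^2K)$.

**Remark III) Degrees of freedom:** From any given estimate, a tree update achieves an objective value at least as large as a summed update, because its search space is larger. Nevertheless, in the scenario of Theorem III.2, its time constant is more than $(D-4)/960$ times that of the summed version with the same order.

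### B. A depth-first order

Choose any root. At each node with children, call one child with the largest number of descendants *heavy*, and call the other children *light*. The *depth-first order* of a subtree is defined recursively. It lists the subtrees of the light children, then the subtree of the heavy child, and finally the root of the subtree. Using this order in [1, Table II] only requires relabelling the nodes.

**Theorem IV.2.** *On every tree, the tree version with the depth-first order has*
$$\tau\le2+274\,\ell^5/\gamma^4.$$
*In the single-source scenario, it reaches the solution in one sweep from every initialization close enough to $a$.*

*Proof:* See Appendix VI-E. ∎

## V. Conclusions

With arbitrary node labels, the local time constant of DACMEE on a tree can grow linearly with the diameter. This already happens for one source in white noise, where linear growth is the exact worst case. Summing the received signals, or labelling the nodes depth-first, removes the dependence on the diameter.

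The slow orders were constructed for this purpose, so they do not conflict with the simulations on random trees in [1]. All results are local and assume exact statistics, and the upper bounds concern one eigenvector. We have not determined the best logarithmic factors in Theorems III.3, IV.1 and IV.2.

## VI. Appendix

### A. Proof of Theorem II.1

*Proof:* By (1), $\Pi[S_q(x)]$ is smooth near $x=a$. At $x=a$, the compression of $R$ to $S_q(x)$ has the simple largest eigenvalue $\lambda_1$. The new error $e^+$ is therefore a smooth function of $e$ that vanishes at zero, and the new Rayleigh quotient is $\theta=\lambda_1+O(\|e\|^2)$.

The local eigenvalue equation $\Pi[S_q(x)](\theta I-R)(a+e^+)=0$ and the inclusion $e^+-e\in S_q(x)$ give
$$\Pi[S_q(a)]He^+=O(\|e\|^2),\qquad (I-\Pi[S_q(a)])(e^+-e)=O(\|e\|^2).$$
To first order, $e^+$ is thus $H$-orthogonal to $V_q$ and $e^+-e\in V_q$. This proves the first claim.

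The sweep map $\Psi$ is consequently smooth, with derivative $T$ at zero. For every $\rho'\in(\rho,1)$, it contracts by the factor $\rho'$ near zero in a suitable norm. This proves the second claim.

For the last claim, we may assume that $r>0$ and that $r$ exceeds every eigenvalue modulus smaller than $\rho$. Split $E=E_1\oplus E_2$ into invariant subspaces, where $E_1$ belongs to the eigenvalues of modulus $\rho$. Scaled Jordan bases provide norms and an $\epsilon>0$ such that
$$(r+\epsilon)|u|\le|Tu|\le(1-2\epsilon)|u|\ \text{ on }E_1,\qquad |Tu|\le(r-\epsilon)|u|\ \text{ on }E_2.$$
Use the maximum of the two norms on $E$. On a small ball, $\Psi-T$ is $\epsilon$-Lipschitz, and this ball is invariant.

Suppose that two points of the ball differ by $u=u_1+u_2$ with $|u_2|\le|u_1|$. The difference $u'$ of their images satisfies $|u_2'|\le r|u|\le|u_1'|$. By induction, their distance after $k$ sweeps is at least $r^k|u|$. Each slice of the ball parallel to $E_1$ therefore contains at most one point whose upper limit is less than $r$. Fubini's theorem completes the proof. ∎

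### B. Proof of Theorem III.3

*Proof outline:* We build a periodic sequence that the linearized algorithm follows for $\Omega(K/\log^2K)$ sweeps. A bound on the Frobenius norm of $T$ then converts this into a bound on $\rho$.

*Proof (part 1, the order and the initial error):* Since $\tau\ge1$, we may assume that $K$ is large. Number the nodes along the line. We identify $C$ with the vectors $\xi$ of length $K$ and sum zero, with the standard norm.

Put $n=K/2$, $h=\sum_{k\le K}1/k$ and $b=\lceil2h\rceil$. Pair $j$ consists of nodes $2j-1$ and $2j$. For $j\le n/2$, it has type L if $b$ divides $j$, and type R otherwise. For $j>n/2$, its type is opposite to that of pair $n+1-j$. The four passes are:

1. the right members of the L-pairs, from left to right;
2. the left members of the L-pairs, from right to left;
3. the left members of the R-pairs, from right to left;
4. the right members of the R-pairs, from left to right.

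Passes 3 and 4 are the mirror images of passes 1 and 2. Set $g_1=1$ and, for $2\le j\le n-1$,
$$\frac{g_j}{g_{j-1}}=\begin{cases}(j-1)/j&\text{if pair }j\text{ has type L},\\ (n-j+1)/(n-j)&\text{if pair }j\text{ has type R}.\end{cases}$$
The symmetry of the types gives $g_{n-j}=g_j$. For $j\le n/2$,
$$\tfrac12\le1-h/b\le g_j\le(n-1)/(n-j)\le2.$$

Let $U_0=U_n=0$ and $U_j=j(n-j)g_j/n$ otherwise. Let $\xi$ equal $U_j-U_{j-1}$ on both members of pair $j$. This vector has sum zero and changes sign under reflection of the line.

On an R-pair, $\xi$ equals $(n-j)g_j/n$. On an L-pair with $j<n$, it equals $-jg_j/n=-U_j/(n-j)$, which is the mean of $\xi$ over the nodes to the right of that pair. In particular $|\xi_k|\le2$ for all $k$. The left half has sum $2U_{n/2}\ge K/8$, so the Cauchy–Schwarz inequality gives
$$\|\xi\|^2\ge K/16. \tag{5}$$

*Proof (part 2, a periodic reference sequence):* Let $l_1<\dots<l_p$ be the left members of the L-pairs. Put $l_0=0$ and $\Delta_i=l_i-l_{i-1}$. Start from $y_0=\xi$, and obtain $y_i$ from $y_{i-1}$ by subtracting the means on $\{1,\dots,l_i\}$ and on its complement. The increment $d_i=y_i-y_{i-1}$ belongs to both $V_{l_i}$ and $V_{l_i+1}$.

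The vector $y_{i-1}$ has sum zero on the nodes up to $l_{i-1}$. On the remaining nodes it equals $\xi$ minus the mean of $\xi$ over those nodes. Its sum $t_i$ over $\{1,\dots,l_i\}$ thus satisfies $|t_i|\le4\Delta_i$, and
$$\|d_i\|^2=t_i^2\Big(\frac1{l_i}+\frac1{K-l_i}\Big).$$

We always have $\Delta_i\le3b$, so $\sum_i\Delta_i^2/l_i\le3bh$. If $l_{i-1}>K/2$, then $\Delta_i\le4$. Otherwise $l_i\le K/2+3\le3K/4$. Hence $\sum_i\Delta_i^2/(K-l_i)\le16h+12b$, and
$$\sum_i\|d_i\|^2=O(\log^2K). \tag{6}$$

By the mean property in part 1, $y_i$ vanishes at node $l_i+1$; for the last pair this is immediate. It also has sum zero on either side of that node. Thus $P_{l_i+1}y_i=0$.

The two members of the pair have equal values in $y_{i-1}$. The value of $y_i$ at $l_i$ is therefore, up to sign, the jump $J_i=t_i(1/l_i+1/(K-l_i))$ of $d_i$. We have $J_i^2\le2\|d_i\|^2$ and $l_i\ge3$, so
$$\|P_{l_i}y_i\|^2=J_i^2\Big(1+\frac1{l_i-1}\Big)\le4\|d_i\|^2,\qquad \|P_{l_i}y_{i-1}\|\le3\|d_i\|.$$

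Assign the reference vector $y_i$ to the update of node $l_i+1$ in pass 1, and $y_{i-1}$ to the update of node $l_i$ in pass 2. The reference is back at $\xi$ after pass 2. Use the mirrored construction for passes 3 and 4. By (5) and (6), we obtain vectors $r^0,\dots,r^K$ with $r^0=r^K=\xi$ and
$$r^i-r^{i-1}\in V_{q_i},\qquad \sum_{i=1}^K\|P_{q_i}r^i\|^2\le\epsilon\|\xi\|^2,\qquad \epsilon=O\Big(\frac{\log^2K}{K}\Big). \tag{7}$$

Extend this sequence periodically, and let $e^0=\xi$ and $e^i=(I-P_{q_i})e^{i-1}$. By (7),
$$e^i-r^i=(I-P_{q_i})(e^{i-1}-r^{i-1})-P_{q_i}r^i.$$
The two terms on the right are orthogonal. Summing the squared norms over $k$ sweeps gives
$$\|T^k\xi-\xi\|^2\le k\epsilon\|\xi\|^2. \tag{8}$$
In particular, $\|T^k\|\ge1/2$ for all $k\le1/(4\epsilon)$.

*Proof (part 3, the Frobenius norm):* Consider a pass from left to right, applied to a vector $v$ of sum zero. The nodes that it skips form maximal runs $G$. Let $G^-$ consist of $G$ and all nodes to its left, and let $G^+$ consist of $G$ and all nodes to its right. Define $u(G)$ in three steps: subtract from $v$ its mean over $G^+$, set the entries outside $G$ to zero, and subtract on $G^-$ the mean of the result over $G^-$.

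After the update at $q$, the current vector is the sum of the $u(G)$ over the runs to the left of $q$, plus the centered restriction of $v$ to the nodes to the right of $q$. This follows by induction from the rule of Section II-C, because each $u(G)$ has sum zero. The whole pass therefore returns
$$\sum_Gu(G)=(I-Y_-^*)N(I-Y_+)v.$$
Here $N$ is the diagonal projector onto the skipped nodes. For $k\in G$, row $k$ of $Y_\pm$ averages over $G^\pm$, and all other rows are zero.

Row $k$ of $Y_-$ has squared norm at most $1/k$, so $\|Y_-\|_F^2\le h$. Its $(k,j)$ entry lies between $0$ and $1/\max(k,j)$. The matrix with entries $1/\max(k,j)$ has norm at most 4 by Hardy's inequality [13], so $\|Y_-\|\le4$. By reflection, $Y_+$ satisfies the same bounds.

The matrix of the pass thus differs from $N$ by at most $6\sqrt h$ in Frobenius norm. It annihilates constant vectors, so it is a contraction on the whole space. The same holds for passes from right to left. The product of the four matrices $N$ is zero, and a telescoping sum gives
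$$\nu:=\|T\|_F^2\le24^2h.$$

*Proof (part 4, the spectral radius):* Let $k_0=\lceil2\tau\rceil\le3\tau$ and $Z=T^{k_0}$. The eigenvalues $\mu_j$ of $Z$ have modulus at most $\mathrm e^{-2}<1/4$. Since $k_0\ge2$ and $\|T\|\le1$, its singular values satisfy $\sum_j|\mu_j|\le\sum_j\sigma_j(Z)\le\nu$.

The modulus of a determinant is the product of the singular values. For $|\zeta|=1/2$, this gives
$$\|(I-Z/\zeta)^{-1}\|\le\frac{\prod_j(1+2\sigma_j(Z))}{\prod_j(1-2|\mu_j|)}\le\mathrm e^{6\nu}.$$
Cauchy's formula yields $\|Z^j\|\le2^{-j}\mathrm e^{6\nu}$, which is at most $1/4$ for $j=\lceil9\nu\rceil+2$. Comparison with (8) shows that $k_0(\lceil9\nu\rceil+2)>1/(4\epsilon)$. Since $\nu=O(\log K)$, we conclude that $\tau\ge cK/\log^3K$. ∎

### C. Three auxiliary lemmas

From here on, the nodes are numbered in their updating order. For a sequence of vectors $v^1,\dots,v^K$, we write $v^{>q}=\sum_{j>q}v^j$.

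**Lemma 1.** *Suppose that every $v\in E$ can be written as $\sum_qv^q$, with $v^q\in V_q$ and*
$$\sum_q\|\Pi[V_q]Hv^{>q}\|^2\le\Gamma\|v\|^2.$$
*Then $\tau\le2+2\Gamma/\gamma^2$.*

*Proof:* Given $e\in E$, put $e^{K+1}=e$ and $e^q=(I-P_q)e^{q+1}$. Let $d^q=e^{q+1}-e^q\in V_q$. Then $v=e^1$ is the image of $e$ under the $H$-adjoint of $T$, and $\sum_q\|d^q\|_H^2=\|e\|_H^2-\|v\|_H^2$. Decompose $v$ as in the hypothesis. Since $\langle e^q,v^q\rangle_H=0$,
$$\|v\|_H^2=\sum_q\langle e^1-e^q,v^q\rangle_H=-\sum_q(d^q)^*\,\Pi[V_q]Hv^{>q}.$$
Apply the Cauchy–Schwarz inequality and the bound $\|u\|^2\le\|u\|_H^2/\gamma$ on $E$. With $\kappa=\Gamma/\gamma^2$, we obtain $\|v\|_H^2\le\kappa(\|e\|_H^2-\|v\|_H^2)$. Hence $\rho^2\le\kappa/(1+\kappa)$, and $\tau\le2/(1-\rho^2)\le2+2\kappa$. ∎

**Lemma 2.** *Let $u^1,\dots,u^K$ be mutually orthogonal, and let $\|A\|\le1$. Let $\Pi_\alpha$ be orthogonal projectors with $\sum_\alpha\Pi_\alpha\preceq bI$. For arbitrary indices $i(\alpha)\in\{0,\dots,K\}$,*
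$$\sum_\alpha\|\Pi_\alpha Au^{>i(\alpha)}\|^2\le b\ell^2\sum_j\|u^j\|^2.$$

*Proof:* For each of the $\ell$ lengths $1,2,4,\dots$, divide the indices into consecutive blocks of that length, starting from $K$. Let $u^J$ be the sum over a block $J$. Every tail is a disjoint union of at most $\ell$ blocks, so the term with index $\alpha$ is at most $\ell\sum_J\|\Pi_\alpha Au^J\|^2$. The sum over $\alpha$ is at most $b\ell\sum_J\|u^J\|^2$, and each index belongs to at most $\ell$ blocks. ∎

Let $E_B$ be the image under $\Pi[E]$ of the vectors supported on $B$.

**Lemma 3.** *If $w(B)\le1/2$ and $r\in E$, then $\|\Pi[E_B]r\|^2\le2\|r_B\|^2$. For pairwise disjoint sets $B_j$, we have $\sum_j\Pi[E_{B_j}]\preceq3I$.*

*Proof:* If $v$ is supported on $B$, then $\|\Pi[E]v\|^2\ge(1-w(B))\|v\|^2$ and $(\Pi[E]v)^*r=v^*r_B$. This proves the first claim. The second follows because at most one of the sets has weight above $1/2$. ∎

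### D. Proof of Theorem IV.1

*Proof (tree and summed versions):* Root the tree at a center, so that it has at most $(D+3)/2$ levels. Let $B_q$ be the subtree rooted at $q$. The space $S_q(a)$ is spanned by $a$ and by vectors supported on $B_q$, so $V_q\subseteq E_{B_q}$. The sets $B_q$ on one level are disjoint. The summed version has the same properties, with $B_q=\{q\}$ and a single level.

For $v\in E$, take $u^q=v_{\{q\}}$ and $v^q=\Pi[E]u^q\in V_q$. Then $Hv^{>q}=Hu^{>q}$. By Lemmas 2 and 3, each level contributes at most $3\ell^2$ to $\Gamma$. Lemma 1 gives the two bounds for general $\gamma$.

If $\gamma=1$, the vector $r=Hu^{>q}=u^{>q}-(a^*u^{>q})a$ satisfies $\|r\|\le\|v\|$ and
$$\|r_B\|^2\le2\|v_B\|^2+2w(B)\|v\|^2\qquad\text{for every }B.$$
By Lemma 3, the nodes of one level with $w(B_q)\le1/2$ contribute at most 8 to $\Gamma$. At most one node of that level remains, and it contributes at most 1. Lemma 1 now gives $\tau\le9D+29$ and $\tau\le20$, respectively.

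*Proof (fully-connected version):* Here $V_q=C\oplus F_q$. Let $P_0$ be the $H$-orthogonal projector onto $C$, and let $u^q=\Pi[F_q]v$. Take $v^q=(I-P_0)u^q$ for $q\ge2$, and $v^1=v-v^{>1}\in V_1$.

The operator $A=H(I-P_0)$ satisfies $0\preceq A\preceq H$ on $E$, and its range is orthogonal to $C$. Hence $\Pi[V_q]Hv^{>q}=\Pi[F_q]Au^{>q}$, and Lemma 2 gives $\Gamma=\ell^2$. If $\gamma=1$, the update at $q$ removes the components in $C$ and $F_q$ and changes nothing else, so $T=0$. ∎

### E. Proof of Theorem IV.2

*Proof outline:* We decompose $E$ into orthogonal spaces, one for each node. The space $V_q$ contains one further direction, which node $q$ shares with its parent. For a heavy child, this direction can be cancelled in Lemma 1, because the parent updates next. We bound the remaining terms along chains of heavy children.

*Proof (part 1, the decomposition):* Let $B_q$ be the subtree rooted at $q$, and let $W_q$ consist of the vectors of $V_q$ supported on $B_q$. By induction from the leaves, the spaces $W_k$ with $k\in B_q$ form an orthogonal decomposition of the vectors of $E$ supported on $B_q$. In particular $E=\bigoplus_qW_q$.

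For a non-root node, put $\phi_q=\phi(B_q)$ and $z_q=z(B_q)$. We have the orthogonal sum $V_q=W_q\oplus\operatorname{span}\{\phi_q\}$. The vector $\phi_q$ also belongs to the space $V$ of the parent of $q$.

Given $v\in E$, put $u^q=\Pi[W_q]v$ and, for non-root nodes, $c_q=\phi_q^*Hu^{>q}$. For a heavy child $q$, let
$$f^q=-\frac{c_q}{\phi_q^*H\phi_q}\,\phi_q.$$
Put $f^q=0$ for all other nodes and for $q=0$. The parent of a heavy child $q$ is node $q+1$. Therefore $v^q=u^q+f^{q-1}-f^q$ belongs to $V_q$. These vectors sum to $v$, and $v^{>q}=u^{>q}+f^q$.

For a heavy child, $\phi_q^*Hv^{>q}=0$. It follows that
$$\sum_q\|\Pi[V_q]Hv^{>q}\|^2\le2\sum_q\|\Pi[W_q]Hu^{>q}\|^2+\sum_{q<K}\omega_q|c_q|^2, \tag{9}$$
where $\omega_q=2\gamma^{-2}\|\Pi[W_q]H\phi_q\|^2$ for a heavy child and $\omega_q=1$ for a light child. By Lemma 2, the first term on the right is at most $2\ell^2\|v\|^2$.

*Proof (part 2, chains and segments):* Delete the root, and keep only the edges between heavy children and their parents. The remaining nodes fall into *chains*, in which only the top node can be light. Divide each chain into *segments* on which the index $\lfloor\log_4z_q\rfloor$ is constant.

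Consider a segment with top node $p$. By (2), its vectors $m(B_q)$ are partial sums of an orthogonal sequence with total squared norm $z_p$. Lemma 2, applied to the reversed sequence, gives $\sum_q\|\Pi[W_q]Hm(B_q)\|^2\le\ell^2z_p$, where $q$ ranges over the segment. Since $z_p<4z_q$ there,
$$\sum_{q\in\text{segment}}\omega_q\le1+8\ell^2/\gamma^2\le9\ell^2/\gamma^2. \tag{10}$$

In each segment, select a node with the largest $|c_q|$. If two selected nodes of one chain have indices $j\ne j'$, then (2) gives $|\phi_q^*\phi_{q'}|\le2^{1-|j-j'|}$. Their Gram matrix thus has absolute row sums at most 5. For a chain with top node $p$, the selected nodes therefore satisfy
$$\sum_q\phi_q\phi_q^*\preceq5\,\Pi[E_{B_p}].$$

Group the chains by the number of light nodes on the path from their top node to the root. The subtree of a light child has less than half the nodes of its parent's subtree, so there are at most $\ell$ groups. Within a group, the subtrees of the top nodes are disjoint. Lemma 3 shows that $\sum\phi_q\phi_q^*\preceq15\ell I$, where the sum runs over all selected nodes. Lemma 2 then gives
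$$\sum_{q\text{ selected}}|c_q|^2\le15\ell^3\|v\|^2. \tag{11}$$
By (9)–(11), we can take $\Gamma=137\ell^5/\gamma^2$ in Lemma 1. This proves the bound on $\tau$.

*Proof (part 3, a single source):* We claim that after the update at $q$, the estimate is proportional to $a$ on $B_q$ for the rest of the sweep. Assume this for the children of $q$. Near the solution the proportionality factors are nonzero, so $\Pi[S_q(x)]a$ equals $a$ on $B_q$. Every later node of the sweep has $B_q$ inside one of its branches and only rescales it. The claim follows by induction, and at the root it shows that the estimate is proportional to $a$. ∎

## References

[1] A. Bertrand and M. Moonen, "Distributed adaptive estimation of covariance matrix eigenvectors in wireless sensor networks with application to distributed PCA," *Signal Processing*, vol. 104, pp. 120–135, 2014.

[2] C. A. Musluoglu and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part I: Algorithm derivation," *IEEE Trans. Signal Processing*, vol. 71, 2023, arXiv:2208.08867.

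[3] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part II: Convergence properties," *IEEE Trans. Signal Processing*, vol. 71, 2023, arXiv:2208.09088.

[4] C. Hovine and A. Bertrand, "Distributed adaptive spatial filtering with inexact local solvers," arXiv:2405.03277, 2024.

[5] P. Didier, T. van Waterschoot, S. Doclo, J. Bitzer, and M. Moonen, "Fast-converging distributed signal estimation in topology-unconstrained wireless acoustic sensor networks," arXiv:2506.02797, 2025.

[6] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[7] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185, 2021, arXiv:1604.07130.

[8] B. Recht and C. Ré, "Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences," in *Proc. Conference on Learning Theory*, 2012.

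[9] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136, 2024.

[10] J. Xu and L. Zikatanov, "The method of alternating projections and the method of subspace corrections in Hilbert space," *J. Amer. Math. Soc.*, vol. 15, pp. 573–597, 2002.

[11] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Computer and System Sciences*, vol. 26, pp. 362–391, 1983.

[12] J. Gao, "Quantum union bounds for sequential projective measurements," *Physical Review A*, vol. 92, 052331, 2015.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
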